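\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathrm{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbO}{\mathbb{O}}

\begin{document}

\title{Two octonionic Dyson processes and the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of S.~Li's results on two Brownian motions on symmetric octonionic matrices: the full $2\times2$ model, and an $n\times n$ model with a single imaginary direction. In both, the characteristic polynomial of the real form is the eighth power of a polynomial which satisfies a backward heat equation. With one gradient computation, this gives Li's formulae for the generator, the generic multiplicity $8$ of the eigenvalues, and the exponents $8$ and $2$ in the invariant measure.
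\end{abstract}

\section{Introduction}

When the entries of a real symmetric, Hermitian or quaternionic self-adjoint matrix perform Brownian motions, its eigenvalues form a diffusion, as Dyson \cite{Dyson} discovered. Up to a linear change of time, the generator of this diffusion on the Weyl chamber $W=\{x_1<\dots<x_n\}$ and the density of its reversible measure are
\begin{equation}\label{dyson}
\LL_\beta=\sum_i\partial_i^2+\beta\sum_i\sum_{j\neq i}\frac1{x_i-x_j}\,\partial_i,
\qquad \rho_\beta(x)=\prod_{i<j}(x_j-x_i)^\beta ,
\end{equation}
with $\beta=1,2,4$ respectively. Bakry and Zani \cite{BZ} approached such processes through the characteristic polynomial. For Clifford algebras, they found that $\beta$ can differ from the multiplicity of the eigenvalues.

Li \cite{Li} carried this approach over to two models on the octonions. The first consists of all symmetric $2\times2$ matrices. The second consists of the symmetric $n\times n$ matrices whose seven imaginary components are equal. Let $P$ be the characteristic polynomial of the associated real matrix, $\LL$ the generator of the matrix Brownian motion, and $\Gamma$ its carr\'e du champ. The main results of \cite{Li}, Propositions 1 and 2 there, can be written together as
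\begin{align}
\Gamma(\log P(X),\log P(Y))&=\frac8{Y-X}\Big(\frac{P'(X)}{P(X)}-\frac{P'(Y)}{P(Y)}\Big),\label{mainG}\\
\LL(\log P)&=\Big(\frac\beta2-1\Big)\Big(\frac{P'^2}{P^2}-\frac{P''}P\Big)-\frac\beta{16}\,\frac{P'^2}{P^2},\label{mainL}
\end{align}
with $\beta=8$ for the first model and $\beta=2$ for the second. A criterion from \cite{BZ} then yields the multiplicity $8$ and the invariant density $\rho_\beta$. Li's proof uses sign identities derived from the Moufang laws, an inversion formula for octonionic block matrices, and sums over four basis elements, one of which is evaluated by computer.

Here we prove all these statements from three facts.
\begin{enumerate}
\item Each matrix of either model has its entries in one copy of $\bbC$. Hence $P=Q^8$, where $Q$ is the characteristic polynomial of a Hermitian matrix.
\item The gradient of $\log|Q(X)|$ is the resolvent.
\item $\LL Q=-\frac\beta2Q''$, because the only squared variables in $Q$ come from the squared moduli of the off-diagonal entries.
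\end{enumerate}
The saving comes from taking the second derivatives on the polynomial $Q$, where they can be read off, instead of on $\log P$. The multiplication table of the octonions never appears.

Several ingredients have been used before. That a symmetric $2\times2$ octonionic matrix lives in a complex subalgebra is familiar from the work of Dray and Manogue \cite{DM}, and the factorization $P=Q^8$ for $n=2$ is in Tian \cite{Tian}. Forrester (\cite[\S1.3.5]{Fbook}, \cite[\S2.2]{Foct}) deduces from it the eigenvalue density of the Gaussian $2\times2$ ensemble; this is the closest earlier argument, and it concerns a fixed time. Li \cite[Remark 4]{Li} notes that the second model resembles the Hermitian one, but does not use this in the proof. For complex Hermitian matrices, the heat equation for the averaged characteristic polynomial is known, see Blaizot, Grela, Nowak and Warcho\l{} \cite{BGNW}; we obtain it by the count of transpositions familiar from the Godsil--Gutman formula \cite{GG}. The passage from a heat equation to the motion of zeros goes back at least to Csordas, Smith and Varga \cite{CSV}, see also \cite{Tao,HH}.

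Our contribution is to combine these ideas into one elementary proof for both models. After the first fact, one could also invoke Dyson's theorem for the second model and the polar decomposition of a Jordan algebra \cite{FK} for the first. The second and third facts make both unnecessary. We use no eigenvalue perturbation formula and no Jacobian, and we assume no result of \cite{BZ} or \cite{Li}.

Section 2 contains the only lemma on octonions. Section 3 shows how two identities for $Q$ imply all the conclusions. Section 4 checks these identities for the two models, and Section 5 comments on the outcome.

\section{Octonions and real forms}

The octonion algebra $\bbO$ is a real algebra with an orthonormal basis $\omega_0=1,\omega_1,\dots,\omega_7$ (indexed in \cite{Li} by the subsets of $\{1,2,3\}$). An octonion is imaginary if it is orthogonal to $1$, and the conjugation $z\mapsto z^*$ changes the sign of the imaginary part. An imaginary octonion $u$ of norm one satisfies $u^2=-1$, and $\bbO$ obeys the alternative law $u(uy)=(uu)y$; see \cite{Baez}. Therefore
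\begin{equation}\label{alt}
u(uy)=-y\qquad\text{for all }y\in\bbO .
\end{equation}
We need nothing else about the product.

\begin{definition}
Let $M=\sum_{p=0}^7M^p\omega_p$, where the $M^p$ are real $n\times n$ matrices. The \emph{real form} $\widehat M$ is the $8n\times8n$ matrix of the $\bbR$-linear map $v\mapsto Mv$ on $\bbO^n$. We call $M$ \emph{symmetric} if $M_{kj}=M_{jk}^*$ for all $j,k$. We use the Euclidean norm $\|M\|^2=\sum_{j,k}|M_{jk}|^2$.
\end{definition}

Fix an imaginary octonion $u$ of norm one. To a complex Hermitian matrix $H=S+\mathrm iA$, with $S$ real symmetric and $A$ real antisymmetric, we associate the symmetric octonionic matrix $H_u=S+Au$. Let $V_u$ be the space of all these matrices. The map $H\mapsto H_u$ preserves the modulus of each entry, so that
\begin{equation}\label{isom}
\langle H_u,G_u\rangle=\tr(HG)\qquad\text{for Hermitian }H,G.
\end{equation}

\begin{lemma}\label{complex}
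Let $H$ be Hermitian and $M=H_u$. Then
\[
\det(\widehat M-X\Id)=\det(H-X\Id)^8,\qquad \tr(\widehat M^{\,2})=8\|M\|^2 .
\]
If $H$ is invertible, then $\widehat M^{-1}$ is the real form of $(H^{-1})_u$.
\end{lemma}

\begin{proof}
By \eqref{alt}, the rule $\mathrm i\cdot y=uy$ makes $\bbO$ a complex vector space of dimension $4$. Left multiplication by $s+tu$ is then multiplication by the scalar $s+\mathrm it$. A complex basis of $\bbO$ thus identifies $\bbO^n$ with $(\bbC^n)^4$ in such a way that every $H_u$ acts as $H\oplus H\oplus H\oplus H$. This proves the last claim. It also shows that $\widehat M$ is diagonalizable over $\bbR$, with each eigenvalue of $H$ repeated $4\cdot2=8$ times. The two formulae follow, the second by \eqref{isom}.
\end{proof}

\section{Diffusion operators and characteristic polynomials}

Let $V$ be a finite-dimensional Euclidean space and $\LL$ its Laplacian. The carr\'e du champ is $\Gamma(f,g)=\langle\nabla f,\nabla g\rangle$, and the chain rule reads
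\begin{equation}\label{chain}
\LL\big(\Phi(f_1,\dots,f_m)\big)=\sum_i\partial_i\Phi\;\LL f_i+\sum_{i,j}\partial_i\partial_j\Phi\;\Gamma(f_i,f_j).
\end{equation}
As in \cite{Li}, the invariant measure is understood as the reversible measure of the generator. Precisely, a locally finite measure $\nu$ on $W$ is \emph{reversible} for $\LL_\beta$ if $\int f\LL_\beta g\,d\nu=\int g\LL_\beta f\,d\nu$ for all $f,g\in C_c^\infty(W)$.

Consider real functions $x_1\le\dots\le x_n$ on $V$, distinct at some point, such that the coefficients of
\[
Q(X)=\prod_{i=1}^n(x_i-X)
\]
are polynomials on $V$. Let $V^\circ$ be the set where the $x_i$ are distinct. Its complement is the zero set of the discriminant of $Q$, a nonzero polynomial, so $V^\circ$ is open and of full Lebesgue measure. By the implicit function theorem, $x=(x_1,\dots,x_n)$ is smooth on $V^\circ$.

Throughout, $\LL$ and $\Gamma$ act on the point of $V$, and primes are derivatives in the real parameter $X$. In formulae with logarithms or quotients, $X$ and $Y$ are not roots of $Q$, and $X\ne Y$ in \eqref{mainG}.

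\begin{lemma}\label{criterion}
Suppose that, for some constant $\beta$,
\begin{align}
\Gamma(\log|Q(X)|,\log|Q(Y)|)&=\sum_i\frac1{(x_i-X)(x_i-Y)},\label{grad}\\
\LL Q&=-\frac\beta2\,Q''.\label{heat}
\end{align}
Then:
\begin{enumerate}
\item $P=Q^8$ satisfies \eqref{mainG} and \eqref{mainL};
\item $\LL(f\circ x)=(\LL_\beta f)\circ x$ on $V^\circ$, for every smooth $f$ on $W$;
\item the reversible measures of $\LL_\beta$ are the constant multiples of $\rho_\beta\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $q=\log|Q|$, so that $q'(X)=\sum_i(X-x_i)^{-1}$. The right side of \eqref{grad} equals $(q'(X)-q'(Y))/(Y-X)$ if $X\neq Y$, and $-q''(X)$ if $X=Y$. By \eqref{chain} and \eqref{heat},
\[
\LL q=\frac{\LL Q}Q-\Gamma(q,q)=-\frac\beta2\,(q''+q'^2)+q''.
\]
Since $\log P=8q$, $P'/P=8q'$ and $P'^2/P^2-P''/P=-8q''$, we obtain \eqref{mainG} and \eqref{mainL}.

2. At a point of $V^\circ$, the left side of \eqref{grad} is
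\[
\sum_{i,j}\frac{\Gamma(x_i,x_j)}{(x_i-X)(x_j-Y)} .
\]
Uniqueness of partial fractions, in $X$ and then in $Y$, gives $\Gamma(x_i,x_j)=\delta_{ij}$. As $Q$ is affine in each $x_i$, formula \eqref{chain} reduces to $\LL Q=\sum_i(\LL x_i)\prod_{j\ne i}(x_j-X)$. At $X=x_i$ this polynomial takes the value $-Q'(x_i)\,\LL x_i$. Hence \eqref{heat} gives
\[
\LL x_i=\frac\beta2\,\frac{Q''(x_i)}{Q'(x_i)}=\beta\sum_{j\ne i}\frac1{x_i-x_j},
\]
and the claim follows from \eqref{chain}.

3. We have $\LL_\beta f=\rho_\beta^{-1}\sum_i\partial_i(\rho_\beta\,\partial_if)$, so $\rho_\beta\,dx$ is reversible by integration by parts. Conversely, let $\nu$ be reversible and $f\in C_c^\infty(W)$. Test functions equal to $1$, or to $x_i$, near the support of $f$ show that $\int\LL_\beta(x_if)\,d\nu=0$ and $\int x_i\LL_\beta f\,d\nu=\int f\LL_\beta x_i\,d\nu$. Expanding the first identity and using the second, we find
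\[
0=\int(\partial_if+f\,\LL_\beta x_i)\,d\nu=\int\partial_i(\rho_\beta f)\,\rho_\beta^{-1}d\nu .
\]
So the distribution $\rho_\beta^{-1}\nu$ has zero gradient on the connected set $W$, and is constant.
\end{proof}

\section{Brownian symmetric matrices on octonions}

In each model, the state space $V$ is a linear space of symmetric octonionic matrices which is a union of spaces $V_u$. For $M$ in such a space, Lemma \ref{complex} gives
\[
P(X):=\det(\widehat M-X\Id)=Q(X)^8,\qquad Q(X)=\prod_{i=1}^n(x_i-X),
\]
with real $x_1\le\dots\le x_n$ determined by $M$. Moreover $Q(X)=\det(H-X\Id)$ whenever $M=H_u$. Where the $x_i$ are distinct, each is an eigenvalue of $\widehat M$ of multiplicity exactly $8$. The first hypothesis of Lemma \ref{criterion} can be checked for both models at once.

\begin{lemma}\label{resolvent}
If the linear space $V$ is a union of spaces $V_u$, then \eqref{grad} holds on $V$.
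\end{lemma}

\begin{proof}
The identity $\tr(\widehat M^{\,2})=8\|M\|^2$ holds on all of $V$. By polarization, $\tr(\widehat M\widehat N)=8\langle M,N\rangle$ for all $M,N\in V$.

Fix $M=H_u\in V_u\subset V$, and let $U(X)=((H-X\Id)^{-1})_u$. This matrix belongs to $V$, and its real form is $(\widehat M-X\Id)^{-1}$ by Lemma \ref{complex}. The derivative of $\log|Q(X)|=\frac18\log\det(\widehat M-X\Id)$ in any direction $N\in V$ is therefore
\[
\tfrac18\tr\big((\widehat M-X\Id)^{-1}\widehat N\big)=\langle U(X),N\rangle .
\]
Thus $\nabla\log|Q(X)|=U(X)$. By \eqref{isom},
\[
\langle U(X),U(Y)\rangle=\tr\big((H-X\Id)^{-1}(H-Y\Id)^{-1}\big)=\sum_i\frac1{(x_i-X)(x_i-Y)}.\qedhere
\]
\end{proof}

Both spaces below contain the real diagonal matrices, so the $x_i$ are distinct at some point. In both, $Q$ will be visibly polynomial in the entries. Only the heat equation \eqref{heat} is left to prove.

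\subsection{The model in dimension 2}

Let $V$ be the space of all matrices
\[
M=\begin{pmatrix}a&z\\ z^*&b\end{pmatrix},\qquad a,b\in\bbR,\quad z=\sum_{p=0}^7z_p\omega_p\in\bbO .
\]
In \cite[\S4.1]{Li}, the ten coordinates are independent driftless Brownian motions with $\Gamma(a,a)=\Gamma(b,b)=1$ and $\Gamma(z_p,z_p)=\frac12$. The generator
\[
\LL=\partial_a^2+\partial_b^2+\frac12\sum_{p=0}^7\partial_{z_p}^2
\]
is the Laplacian for the norm $\|M\|^2=a^2+b^2+2|z|^2$.

\begin{proposition}\label{two}
In this model, \eqref{mainG} holds and
\[
\LL(\log P)=3\Big(\frac{P'^2}{P^2}-\frac{P''}P\Big)-\frac12\,\frac{P'^2}{P^2}.
\]
On an open subset of $V$ of full measure, $\widehat M$ has two distinct eigenvalues, each of multiplicity $8$. Their generator is $\LL_8$, whose reversible measure is $(x_2-x_1)^8dx$, up to a constant factor.
\end{proposition}

\begin{proof}
Write $z=s+tu$, with $s,t$ real and $u$ imaginary of norm one. Then $M\in V_u$, so $V$ is the union of all the $V_u$, and
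\[
Q(X)=(a-X)(b-X)-|z|^2 .
\]
Hence $\LL Q=-8=-4Q''$, which is \eqref{heat} with $\beta=8$. Lemmas \ref{resolvent} and \ref{criterion} finish the proof.
\end{proof}

\subsection{The model in arbitrary dimension}

Now let $n\geq1$, and let $V$ be the space of matrices $M=S+\mathcal A\,(\omega_1+\dots+\omega_7)$, with $S$ real symmetric and $\mathcal A$ real antisymmetric. In \cite[\S4.2]{Li}, the entries $S_{jj}$, $S_{jk}$, $\mathcal A_{jk}$ ($j<k$) are independent driftless Brownian motions with
\[
\Gamma(S_{jj},S_{jj})=1,\qquad\Gamma(S_{jk},S_{jk})=\tfrac12,\qquad\Gamma(\mathcal A_{jk},\mathcal A_{jk})=\tfrac1{14}.
\]
Put $u=(\omega_1+\dots+\omega_7)/\sqrt7$ and $A=\sqrt7\,\mathcal A$. Then $M=S+Au$ and $V=V_u$. The generator
\[
\LL=\sum_j\partial_{S_{jj}}^2+\frac12\sum_{j<k}\big(\partial_{S_{jk}}^2+\partial_{A_{jk}}^2\big)
\]
is again the Laplacian of $V$.

\begin{proposition}\label{any}
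In this model, for every $n$, \eqref{mainG} holds and
\[
\LL(\log P)=-\frac18\,\frac{P'^2}{P^2}.
\]
On an open subset of $V$ of full measure, $\widehat M$ has $n$ distinct eigenvalues, each of multiplicity $8$. Their generator is $\LL_2$, whose reversible measure is $\prod_{i<j}(x_j-x_i)^2dx$, up to a constant factor.
\end{proposition}

\begin{proof}
Expand $Q(X)=\det(H-X\Id)$, where $H=S+\mathrm iA$, as a sum over permutations. Every term is affine in each $S_{jj}$. For $j<k$, let $Q_{jk}$ be the minor of $H-X\Id$ obtained by deleting rows $j,k$ and columns $j,k$, an empty minor being $1$. The permutations which exchange $j$ and $k$ contribute $-(S_{jk}^2+A_{jk}^2)\,Q_{jk}$. Any other term contains at most one of $H_{jk}$, $H_{kj}$, and so is affine in $(S_{jk},A_{jk})$. Therefore
\[
\LL Q=-2\sum_{j<k}Q_{jk}.
\]
Differentiating twice in $X$ removes an ordered pair of diagonal factors, so $Q''=2\sum_{j<k}Q_{jk}$. This is \eqref{heat} with $\beta=2$, and Lemmas \ref{resolvent} and \ref{criterion} apply.
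\end{proof}

\begin{remark}
Since $\LL P/P=\LL(\log P)+\Gamma(\log P,\log P)$, letting $Y\to X$ in \eqref{mainG} gives
\[
\LL P=\Big(7+\frac\beta2-\frac\beta{16}\Big)\frac{P'^2}P-\Big(7+\frac\beta2\Big)P''.
\]
For $\beta=8$ and $\beta=2$, these are the expressions for $\LL P$ which follow the two propositions in \cite{Li}.
\end{remark}

\section{Concluding remarks}

In both models, the law of the spectrum at a fixed time follows as well. The map $x$ is continuous and $\|M\|^2=\sum_ix_i^2$, so $f\circ x\in C_c^\infty(V^\circ)$ whenever $f\in C_c^\infty(W)$. As the Laplacian is symmetric, the image under $x$ of Lebesgue measure, which is invariant for the matrix process, is reversible for $\LL_\beta$. By Lemma \ref{criterion}, this image is a multiple of $\rho_\beta\,dx$. The process with generator $\LL$ started from $0$ has density proportional to $e^{-\|M\|^2/4t}$ at time $t>0$. Its spectrum therefore has density proportional to $e^{-\sum_ix_i^2/4t}\rho_\beta(x)$ on $W$.

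The proof also shows why the multiplicity and the exponent can differ. The multiplicity is the real dimension of $\bbO$, on which the entries act. The exponent is the number of squares in the squared modulus of an off-diagonal entry. For instance, restrict $z$ in Section 4.1 to a real subspace of $\bbO$ containing $1$, of dimension $d\in\{2,\dots,8\}$. The resulting space is still a union of spaces $V_u$, and its Laplacian satisfies $\LL Q=-d=-\frac d2Q''$. The multiplicity remains $8$, while the exponent is $d$.

For $n\geq3$, a general symmetric octonionic matrix belongs to no $V_u$. Our argument does not apply to the full $3\times3$ model, about which a question is raised at the end of \cite{Li}.

\end{document}
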